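# A Telescoping Proof of the Lower Bound on Expressive Numbers of Two Hidden Layer ReLU Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural networks of a given size have expressive number $N$ when they can fit arbitrary outputs at any $N$ distinct inputs. Inoue proved that single output ReLU neural networks with two hidden layers of $a_1$ and $a_2$ neurons have expressive number $a_1a_2$, and extended this bound to several outputs. That proof determines the second hidden layer by a nested recursion with many estimates. In this paper, we replace the recursion by one telescoping sum. We choose $a_2$ steep piecewise linear interpolants independently of each other, and feed each second layer neuron the sum of two consecutive functions in this list, preceded by a constant. The proof is self-contained, uses no extra neurons, and gives the full bound for all input and output dimensions.

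*Keywords:* Neural Network, Expressive Number, Memorization Capacity, ReLU Activation Function

## 1 Introduction

A basic test of the expressive power of a neural network is how much data it can reproduce without error. The "expressive number" records the answer in the worst case over both inputs and outputs, so it depends only on the size of the network.

Inoue [4] showed that the maximum expressive number $N$ of ReLU neural networks with hidden layers of $a_1$ and $a_2$ neurons and $m$ outputs satisfies

$$\max\{a_1(a_2 \operatorname{div} m)+a_2 \bmod m,\ a_2+1\}\ \le\ N\ \le\ (a_1+1)(a_2+2).$$

The lower bound is the main theorem of [4], and its difficulty lies in the case $m=1$. The proof there solves for the $a_1a_2$ points at which the second layer neurons switch on or off. Each neuron has to correct the errors of all earlier neurons and also leave an error of the right sign for the next one. This takes a nested recursion, six families of auxiliary quantities and seven properties, four of which are verified in an appendix.

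We avoid all of this with the formula

$$g_0+\sum_{j=1}^{a_2}(-1)^j\,\mathrm{ReLU}(g_{j-1}+g_j).$$

Here $g_0$ is a constant, and $g_j$ is any sufficiently steep zigzag such that $(-1)^jg_j$ fits the $j$-th group of $a_1$ data. On the $r$-th group, only the first $r$ neurons contribute and the formula collapses to $(-1)^rg_r$. No switching point is computed, and no error is passed from one neuron to the next.

Section 2 compares this argument with earlier ones, and Section 3 fixes the definitions. Section 4 gives the standard proof of the upper bound, so that both sides of the estimate are proved here. Section 5 contains the new proof of the lower bound.

## 2 Related Work

The closest work is [4], which contains the only earlier proof of the exact bound $a_1a_2$ that we know. We keep its first hidden layer, its back-and-forth numbering of the inputs, its alternating output weights, and its passage from one output to several. What we replace is the construction of the second hidden layer and its verification.

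Yun, Sra and Jadbabaie [10] study the same quantity under the name "memorization capacity". They fit $4\lfloor a_1/4\rfloor\lfloor a_2/(4m)\rfloor$ data with ReLU networks. They also group the inputs back and forth, interpolate each group with one parameter to spare, and make that parameter large. Our Lemma 3 is a form of their idea. In their network, the unwanted large values are clipped by hard-tanh neurons, each of which costs two ReLU neurons. In ours, these values cancel because each interpolant is shared by two consecutive neurons. This cancellation is the new step. The slope recursion in Lemma 3, with all prescribed values zero, also appears in [4] and in Plonka, Riebe and Kolomoitsev [6, Lemma 3.10].

Other constructions come from approximation theory. Shen, Yang and Zhang [8, Lemma 2.2] fit $p(q+1)+1$ data with hidden layers of $2p$ and $2q+1$ neurons by successive corrections. Hong and Kratsios [3, Proposition 7.1] fit $pq$ data with $p$ and $4q-2$ neurons. Daubechies et al. [2] represent linear splines with a number of knots quadratic in the width, and Nagler [5, Proposition 4.1] recently gave a simplified proof of such a result. These works also control the network between data points, which we do not attempt. However, they lose a constant factor in the number of data, so they do not give the bound $a_1a_2$.

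We claim no novelty for the upper bound. The count of linear pieces is known from [1, 7], and playing such a count against alternating outputs is the argument of [9, 10].

## 3 Preliminaries

Let $\sigma(x):=\max\{0,x\}$, applied to vectors coordinatewise. For positive integers $a_0,\dots,a_l$, an $(a_0,\dots,a_l)$ ReLU neural network $A$ is a list of affine maps $F_i:\mathbb R^{a_{i-1}}\to\mathbb R^{a_i}$ $(1\le i\le l)$. It computes

$$\mathrm{MP}_A:=F_l\circ\sigma\circ F_{l-1}\circ\cdots\circ\sigma\circ F_1 .$$

We use the terminology of [4].

**Definition 1 (Solvability)**
*Let $X\subset\mathbb R^{a_0}$ and $f:X\to\mathbb R^{a_l}$. The data $(X,f)$ is **solvable** on $(a_0,\dots,a_l)$ ReLU neural networks if $\mathrm{MP}_A$ agrees with $f$ on $X$ for some network $A$ of this size.*

**Definition 2 (Expressive number)**
*Networks of a given size have **expressive number** $N$ if all data $(X,f)$ with $|X|=N$ are solvable on them. The largest such $N$ is their **maximum expressive number**.*

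For lower bounds, it is enough to consider inputs on a line.

**Lemma 1 (Reduction to one input)**
*If $(1,a_1,\dots,a_l)$ ReLU neural networks have expressive number $N$, then so do $(n,a_1,\dots,a_l)$ ReLU neural networks.*

**Proof.**
Let $X\subset\mathbb R^n$ have $N$ elements. Choose $v\in\mathbb R^n$ outside the finitely many hyperplanes $(x-x')^\perp$, where $x,x'\in X$ are distinct. Then $x\mapsto\langle v,x\rangle$ is injective on $X$. Fit the projected data, and absorb the projection into the first affine map. $\square$

## 4 Upper Bound

**Theorem 2 (Upper bound)**
*If $(n,a_1,\dots,a_l,m)$ ReLU neural networks have expressive number $N$, then*

$$N\le 1+\prod_{i=1}^{l}(a_i+1)\le\Bigl(\prod_{i=1}^{l-1}(a_i+1)\Bigr)(a_l+2).$$

**Proof.**
For a network $A$, let $\varphi(t)$ be the first coordinate of $\mathrm{MP}_A(t,0,\dots,0)$. Consider an interval on which the input of the $i$-th hidden layer is affine in $t$. Each of its $a_i$ neurons switches at most once there, so the interval splits into at most $a_i+1$ intervals on which the output of that layer is affine. Hence $\varphi$ is continuous with at most $\prod_{i=1}^l(a_i+1)$ affine pieces.

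By assumption, we can choose $A$ with $\varphi(k)=(-1)^k$ for $k=1,\dots,N$. For $1\le k<N$, the slope of $\varphi$ has the sign $(-1)^{k+1}$ somewhere in $(k,k+1)$. These $N-1$ signs alternate, so $\varphi$ has at least $N-1$ pieces. This proves the first inequality, and the second is immediate. $\square$

## 5 Lower Bound

Given knots $b_0<b_1<\dots<b_{a_1}$, a *polyline* is a continuous function $g:[b_0,b_{a_1}]\to\mathbb R$ that is affine on each $[b_{i-1},b_i]$. If its slopes are $s_1,\dots,s_{a_1}$ and $s_0:=0$, then

$$g(x)=g(b_0)+\sum_{i=1}^{a_1}(s_i-s_{i-1})\,\sigma(x-b_{i-1}).\tag{1}$$

So, when the first hidden layer consists of the $a_1$ neurons $\sigma(x-b_0),\dots,\sigma(x-b_{a_1-1})$, one neuron of the second hidden layer can compute $\sigma(g)$ for any polyline $g$.

A polyline pinned at one interior point of each piece can still move, like a chain of seesaws.

**Lemma 3 (Steep interpolation)**
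*Let $t_i\in(b_{i-1},b_i)$ and $y_i\in\mathbb R$ for $1\le i\le a_1$, and let $L\ge0$. There is a polyline $g$ with $g(t_i)=y_i$ for all $i$ whose slopes satisfy $s_i\ge L$ for odd $i$ and $s_i\le-L$ for even $i$.*

**Proof.**
Take $y_i+s_i(x-t_i)$ as the $i$-th piece. It meets the next piece at $b_i$ exactly when

$$y_i+s_i(b_i-t_i)=y_{i+1}-s_{i+1}(t_{i+1}-b_i).$$

Since $t_i<b_i<t_{i+1}$, this defines $s_{i+1}$ as a strictly decreasing affine function of $s_i$, and $s_1$ remains free. As $s_1\to+\infty$, we get $s_2\to-\infty$, $s_3\to+\infty$, and so on. Thus any sufficiently large $s_1$ works. $\square$

We now prove the single output case, which is Theorem 3 of [4].

**Theorem 4 (Lower bound for one output)**
*For all $n,a_1,a_2\ge1$, the product $a_1a_2$ is an expressive number of $(n,a_1,a_2,1)$ ReLU neural networks.*

**Proof.**
By Lemma 1, we may assume $n=1$. Let $X\subset\mathbb R$ with $|X|=a_1a_2$, and let $f:X\to\mathbb R$. As $X$ is finite, there is $L\ge0$ with $|f(x)-f(x')|\le L|x-x'|$ for all $x,x'\in X$.

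**Step 1: Rank the inputs.** Choose the knots so that each open interval $(b_{i-1},b_i)$ contains $a_2$ points of $X$. Number these points $1,\dots,a_2$, from left to right if $i$ is odd and from right to left if $i$ is even. Call the number given to $x$ its *rank* $r(x)$.

**Step 2: Interpolate each rank.** For $1\le j\le a_2$, let $g_j$ be a polyline given by Lemma 3 that agrees with $(-1)^jf$ at the $a_1$ points of rank $j$. Within each interval, $g_j$ rises at rate at least $L$ in the direction of increasing rank, while $f$ changes at rate at most $L$. So, on the points of that interval, $g_j-(-1)^jf$ is nondecreasing in the rank, and it vanishes at rank $j$. Hence, for all $x\in X$,

$$\begin{aligned} g_j(x)&\ge(-1)^jf(x)&&\text{if } j\le r(x),\\ g_j(x)&\le(-1)^jf(x)&&\text{if } j\ge r(x).\end{aligned}\tag{2}$$

The constant $g_0:=\max_X f$ satisfies (2) for $j=0$, because all ranks are positive.

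**Step 3: Telescope.** Each $g_{j-1}+g_j$ is a polyline and $g_0$ is a constant. So, by (1), there is a $(1,a_1,a_2,1)$ network $A$ with

$$\mathrm{MP}_A=g_0+\sum_{j=1}^{a_2}(-1)^j\,\sigma(g_{j-1}+g_j)\quad\text{on }[b_0,b_{a_1}].\tag{3}$$

Let $x\in X$ have rank $r$. When we add the inequalities (2) for $j-1$ and $j$, the terms with $f$ cancel. Thus $g_{j-1}(x)+g_j(x)$ is nonnegative if $j\le r$ and nonpositive if $j>r$. Therefore

$$\mathrm{MP}_A(x)=g_0+\sum_{j=1}^{r}(-1)^j\bigl(g_{j-1}(x)+g_j(x)\bigr)=(-1)^rg_r(x)=f(x).\qquad\square$$

Table 1 illustrates the construction.

**Table 1:** An example with $a_1=2$, $a_2=3$, knots $0,4,8$, $L=2$ and $g_0=1$. The prescribed values of each $g_j$ are in bold.

| $x$ | 1 | 2 | 3 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $f(x)$ | 0 | 1 | 0 | 1 | −1 | 0 |
| $r(x)$ | 1 | 2 | 3 | 3 | 2 | 1 |
| $g_1$ (slopes $2,-2$) | **0** | 2 | 4 | 4 | 2 | **0** |
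| $g_2$ (slopes $2,-3$) | −1 | **1** | 3 | 2 | **−1** | −4 |
| $g_3$ (slopes $2,-3$) | −4 | −2 | **0** | **−1** | −4 | −7 |
| $\sigma(g_0+g_1)$ | 1 | 3 | 5 | 5 | 3 | 1 |
| $\sigma(g_1+g_2)$ | 0 | 3 | 7 | 6 | 1 | 0 |
| $\sigma(g_2+g_3)$ | 0 | 0 | 3 | 1 | 0 | 0 |
| $\mathrm{MP}_A(x)$ | 0 | 1 | 0 | 1 | −1 | 0 |

The general bound, Theorem 4 of [4], follows as in that paper by sharing the first hidden layer among the outputs.

**Theorem 5 (Lower bound)**
*For all $n,a_1,a_2,m\ge1$, the number $\max\{a_1(a_2\operatorname{div}m)+a_2\bmod m,\ a_2+1\}$ is an expressive number of $(n,a_1,a_2,m)$ ReLU neural networks.*

**Proof.**
By Lemma 1, we may assume $n=1$. Let $X=\{x_1<\dots<x_N\}$ and $f:X\to\mathbb R^m$. Every network below has a first layer neuron $\sigma(x-b_0)$ with $b_0<x_1$.

If such a network $A$ fits $x_1,\dots,x_k$, where $1\le k<N$, then one more second layer neuron makes it fit $x_{k+1}$ as well. Indeed, the neuron

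$$\sigma\bigl(\sigma(x-b_0)+b_0-x_k\bigr)=\sigma(x-x_k)$$

vanishes at $x_1,\dots,x_k$, and we give it the output weights $\bigl(f(x_{k+1})-\mathrm{MP}_A(x_{k+1})\bigr)/(x_{k+1}-x_k)\in\mathbb R^m$.

The constant $f(x_1)$ fits $x_1$ and needs no second layer neuron. Adding $a_2$ neurons in the above way settles the case $N=a_2+1$.

Now write $a_2=mq+e$ with $0\le e<m$, and let $N=a_1q+e$. We may assume $q\ge1$, since otherwise the maximum in the statement is $a_2+1$. Apply the construction of Theorem 4 to each of the $m$ coordinates of $f$ on $x_1,\dots,x_{a_1q}$, with $q$ second layer neurons for each coordinate. The knots depend only on the inputs, so the $m$ networks can share their first hidden layer. Together they form a $(1,a_1,mq,m)$ network that fits these $a_1q$ points. The remaining $e$ neurons fit the remaining $e$ points, one at a time. $\square$

## 6 Conclusion

We have reproved the bounds of [4] without using any of its lemmas. In particular, the maximum expressive number of $(n,a_1,a_2,1)$ ReLU neural networks lies between $a_1a_2$ and $(a_1+1)(a_2+1)+1$, and for any fixed number of outputs it is in $\Theta(a_1a_2)$.

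The lower bound rests on two facts: a polyline through one prescribed interior point per piece can be made arbitrarily steep, and the sum (3) telescopes. Step 3 uses only the inequalities (2) and the fact that each $g_j$ is an affine function of the preceding layer. It therefore applies to any other layer that can produce functions satisfying (2).
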